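\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A deterministic subexponential upper bound for linear programming\\ in the arithmetic model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 1992, Kalai and Matou\v{s}ek, Sharir, and Welzl found randomized algorithms for linear programming whose expected number of arithmetic operations is subexponential in the dimension. The known deterministic bounds that do not depend on the sizes of the coefficients have remained at least exponential. We give a deterministic algorithm that solves every linear program with $d\geq 2$ variables and $n\geq d$ constraints in $n(d\log n)^{O(d^{7/8})}$ arithmetic operations and comparisons. As a consequence, for every fixed $\varepsilon>0$, at most $n^{1+\varepsilon}$ operations are needed once $n$ exceeds a threshold of the form $2^{O(d^{7/8}\log d)}$.
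\end{abstract}

\section{Introduction}

A linear program asks for the maximum of a linear function over a polyhedron given by $n$ inequalities in $d$ real variables. Smale's ninth problem (see~\cite{Smale}) asks whether linear programs can be solved with a number of arithmetic operations polynomial in $d$ and $n$. We work in the model of that problem (see~\cite{BCSS}): an addition, subtraction, multiplication, division, or comparison of real numbers is one \emph{operation}, as is the usual bookkeeping with indices. Bounds may not depend on the sizes of the coefficients. This excludes the known bounds for the ellipsoid method and for interior point methods.

Smale's problem motivates much of the study of diameters of polyhedra. Gallagher and Kim (see~\cite{GallagherKim}) considered \emph{tail} bounds, which hold once $n$ exceeds a function of $d$. They showed that the diameter is at most $n^{1+\varepsilon}$ when $n\geq 2^{32d/\varepsilon^2}$ (see also~\cite{MizunoSukegawa}). They noted that this threshold is exponential in $d$, and that the larger question is algorithmic. This suggests a tail version of Smale's problem: how large must $n$ be before linear programs can be solved deterministically in $n^{1+\varepsilon}$, or even $n^{O(1)}$, operations? The known algorithms need $n\geq d^{\Omega(d)}$.

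We show that a subexponential threshold suffices. Our main result is Theorem~\ref{theorem:main}: for all $n\geq d\geq 2$, linear programs can be solved deterministically in
\[
n\,(d\log n)^{O(d^{7/8})}
\]
operations. No genericity or boundedness is assumed. When $n$ is polynomial in $d$, the bound is $2^{O(d^{7/8}\log d)}$. To our knowledge, this is the first deterministic subexponential bound for linear programming in this model. The algorithm is not a simplex method, and we prove no new diameter bound.

The algorithm removes $k\approx d^{1/8}$ variables at a time by Fourier-Motzkin elimination. Done directly, this creates about $n^{k+1}$ inequalities. We show that it is enough to eliminate inside $nd^{O(1)}$ groups, each of only $O(k^7)$ constraints, and that suitable groups can be found by reweighting. The inequalities produced by one group live in a space of dimension $O(k^7)$, where deterministic sampling is affordable.

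Section~\ref{section:previous} reviews earlier bounds and states the two theorems we quote. Section~\ref{section:lex} collects elementary facts. In Section~\ref{section:sampling}, we prove that a small explicit family of samples detects every system of inequalities that is far from feasible. Section~\ref{section:groups} treats systems made of small groups, and Section~\ref{section:general} reduces general systems to these. The resulting recursion is iterated in Section~\ref{section:iterating}, and the tail bound follows in Section~\ref{section:tail}. Section~\ref{section:remarks} lists open questions.

\section{Previous bounds}\label{section:previous}

In 1984, Megiddo (see~\cite{Megiddo}) proved that $2^{O(2^d)}n$ operations suffice. Clarkson and Dyer (see~\cite{Clarkson86,Dyer}) improved this to $2^{O(d^2)}n$. Chazelle and Matou\v{s}ek (see~\cite{ChazelleMatousek}) obtained $d^{O(d)}n$ by derandomizing the sampling method of Clarkson in~\cite{Clarkson95}. The best previous deterministic bound of this form is $d^{(1/2+o(1))d}n$, due to Chan (see~\cite{Chan}). For $n=2d$, the best previous deterministic bound is exponential in $d$ and comes from a reduction to unique sink orientations (see~\cite{GaertnerSchurr} and the discussion in~\cite{GaoGaertnerLamperski}).

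Randomization does much better. The algorithms of Kalai (see~\cite{Kalai}) and of Matou\v{s}ek, Sharir, and Welzl (see~\cite{MSW}), combined with~\cite{Clarkson95}, use $O(d^2n)+2^{O(\sqrt{d\log d})}$ operations in expectation. Hansen and Zwick gave a refinement in~\cite{HansenZwick}. Our algorithm does not follow the random facet recursion of these papers, and it does not match their exponent.

Several of our ingredients have precedents. We use Clarkson's technique from~\cite{Clarkson95} of doubling the weights of violated constraints. Hochbaum and Naor (see~\cite{HochbaumNaor}) alternated Fourier-Motzkin elimination with pruning for systems with two variables per inequality. Lemma~\ref{lemma:scaling} is a relative of Forster's rescaling theorem in~\cite{Forster} and of the reweighting of leverage scores in~\cite{CLMMPS}. The probability vector in Lemma~\ref{lemma:progress} is of the kind used for sampling in $\ell_1$ regression (see~\cite{Clarkson05,DDHKM}).

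Besides Helly's theorem and Farkas' lemma, we rely on two published results. Lists may contain repeated entries, and proportions count repetitions.

\begin{theorem}[Chazelle, Matou\v{s}ek~\cite{ChazelleMatousek}]\label{theorem:CM}
The following can be done deterministically.
\begin{enumerate}
\item[(a)] Given a list of $N\geq1$ vectors in $\R^h$ and $0<\delta\leq\frac12$, one can compute in $(h/\delta)^{O(h)}N$ operations a nonempty sublist of length at most $(h/\delta)^{O(1)}$ with the following property. For every $\xi\in\R^h$, the proportions of vectors $a$ with $\langle a,\xi\rangle<0$ in the list and in the sublist differ by at most $\delta$.
\item[(b)] A linear program with $h$ variables and $N$ constraints can be solved in $(2h)^{O(h)}N$ operations.
\end{enumerate}
\end{theorem}

Part (a) is their construction of $\delta$-approximations, specialized to halfspaces.

\begin{theorem}[Gabber, Galil~\cite{GabberGalil}; see {\cite[Section 8]{HLW}}]\label{theorem:GG}
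For $r\geq1$, join each $(a,b)\in(\mathbb{Z}/r\mathbb{Z})^2$ to
\[
(a\pm2b,\,b),\quad (a\pm(2b+1),\,b),\quad (a,\,b\pm2a),\quad (a,\,b\pm(2a+1)).
\]
On functions of mean zero, the adjacency operator of this $8$-regular multigraph has norm at most $5\sqrt2$.
\end{theorem}

Throughout, $\log$ has base $2$, the constants in $O(\cdot)$ are absolute, and $[M]=\{1,\dots,M\}$.

\section{Lexicographic minima and certificates}\label{section:lex}

A \emph{constraint} is an affine function $s$. A point $x$ \emph{satisfies} $s$ if $s(x)\geq0$, and \emph{violates} it otherwise. The \emph{minimum} of a polyhedron $P\subseteq\R^d$ is the lexicographically smallest point of $P\cap\R^d_{\geq0}$. It exists whenever this set is nonempty. To \emph{solve} a system of constraints means to find the minimum of the polyhedron it defines, or to report that there is none.

\begin{lemma}\label{lemma:reduction}
A linear program $\max\{\langle c,x\rangle : Ax\leq b\}$ with $d$ variables and $n$ constraints reduces, in $O(dn)$ operations, to solving two systems with at most $2d+1$ variables and $n+2$ constraints.
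\end{lemma}
\begin{proof}
Write each free variable as a difference of two nonnegative ones. One system then finds a feasible point or shows that there is none. After a translation, assume that $x=0$ is feasible. Now minimize $t\geq0$ subject to $Au\leq tb$ and $t+\langle c,u\rangle=1$, taking $t$ as the first coordinate. The point $(t,u)=(1,0)$ is feasible.

If the minimum has $t=0$, then the ray spanned by $u$ shows that the program is unbounded. Otherwise $u/t$ is feasible and has value $1/t-1\geq0$. It is optimal, because every feasible $x$ with $\langle c,x\rangle\geq0$ gives the feasible pair $(1,x)/(1+\langle c,x\rangle)$.
\end{proof}

\begin{lemma}\label{lemma:certificate}
Let $C\subseteq\R^h$ be a nonempty polyhedron, no point of which satisfies all of $s_1,\dots,s_m$. Then there is $\lambda\in\R^m_{\geq0}$ with at most $h+1$ nonzero entries such that $\sum_i\lambda_is_i<0$ everywhere on $C$.
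\end{lemma}
\begin{proof}
By Helly's theorem, at most $h+1$ of the sets $C\cap\{s_i\geq0\}$ already have empty intersection. Apply Farkas' lemma to these constraints together with the inequalities defining $C$.
\end{proof}

\begin{lemma}\label{lemma:hindsight}
Let $P$ be a polyhedron. Suppose that each of the points $y_1,\dots,y_t$ lies outside $P$ and is the minimum of some polyhedron containing $P$. Then $\conv\{y_1,\dots,y_t\}$ is disjoint from $P$.
\end{lemma}
\begin{proof}
The convex hull lies in the nonnegative orthant, so the claim is clear if $P$ has no minimum. If $P$ has a minimum $y^*$, then every $y_i$ is lexicographically smaller than $y^*$, and hence so is every convex combination of them.
\end{proof}

Given positive weights on $m$ items, the \emph{relative weight} of a set of items is its weight divided by the total weight. A list of items \emph{represents} the weights if the relative weight of every set is at most twice the proportion of entries of the list that belong to the set.

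\begin{lemma}\label{lemma:list}
For every integer $M\geq2m$, a representing list of length $M$ can be built in $O(M)$ operations.
\end{lemma}
\begin{proof}
List an item of relative weight $w$ exactly $\lceil wM/2\rceil$ times, finding this number by counting. This uses at most $M/2+m\leq M$ entries. Fill the remaining entries arbitrarily.
\end{proof}

\section{Sampling bounds for infeasible systems}\label{section:sampling}

In this section, we construct samples that detect infeasibility and are chosen without looking at the constraints. The construction is a standard composition of expander sampling with pairwise independent sampling (compare~\cite{GoldreichWigderson}). For a function $f$ on $[M]$, let $\overline f$ be its mean. For a tuple $F$ of elements of $[M]$, let $f(F)$ be the mean of $f$ over the entries of $F$.

\begin{lemma}\label{lemma:sampler}
Let $M$ be a perfect square and let $K\geq2$ be an integer. In $MK^{O(1)}$ operations, one can construct a list $\mathcal S(M,K)$ of $K$-tuples from $[M]$ whose length is a perfect square between $M$ and $MK^{O(1)}$, and which has the following property. For every function $f$ from $[M]$ to a Euclidean space, and for $F$ uniform in $\mathcal S(M,K)$,
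\begin{equation}\label{equation:sampler}
\mathbb E\,|f(F)-\overline f|^2\leq\frac2K\,\overline{|f|^2}.
\end{equation}
\end{lemma}
\begin{proof}
Identify $[M]$ with the vertex set of the graph in Theorem~\ref{theorem:GG}, and let $A$ be its adjacency operator divided by $8$. Let $t$ be the least integer with $(50/64)^t\leq1/K$, so that $K\leq8^t\leq K^{O(1)}$. Index the $8^t$ sequences of $t$ steps by the elements of a field $\mathbb F$ of order $8^t$, which can be built by exhaustive search. Let $\Gamma(v,\omega)$ be the endpoint of the walk from $v$ indexed by $\omega$. Fix distinct $\omega_1,\dots,\omega_K\in\mathbb F$. The list consists of the $M\cdot8^{2t}$ tuples
\[
\bigl(\Gamma(v,\alpha\omega_1+\beta),\dots,\Gamma(v,\alpha\omega_K+\beta)\bigr),\qquad v\in[M],\quad\alpha,\beta\in\mathbb F.
\]

Subtracting $\overline f$ from $f$ does not increase the right side of~\eqref{equation:sampler}, so assume $\overline f=0$. For fixed $v$, the entries of the tuple are pairwise independent endpoints of uniform walks from $v$. Hence the conditional expectation of $|f(F)|^2$ is at most
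\[
|(A^tf)(v)|^2+\frac1K(A^t|f|^2)(v).
\]
By Theorem~\ref{theorem:GG}, applied to each coordinate of $f$, the mean over $v$ of the first term is at most $(50/64)^t\,\overline{|f|^2}$. The mean of the second term is $\overline{|f|^2}/K$.
\end{proof}

Inequality~\eqref{equation:sampler} only controls averages, and averages do not see a constraint that is violated by a tiny amount. We overcome this by rescaling the constraints. The rescaling occurs only in the analysis and is never computed. We write $\preceq$ for the positive semidefinite order.

\begin{lemma}\label{lemma:scaling}
Let $Q_1,\dots,Q_g$ be positive semidefinite $h\times h$ matrices. There are $c_1,\dots,c_g\geq0$, not all zero, such that
\[
c_aQ_a\preceq\frac hg\sum_{b=1}^gc_bQ_b\qquad\text{for every }a\in[g].
\]
\end{lemma}
\begin{proof}
Write $S=\sum_bc_bQ_b$. For $\eta>0$, the function
\[
\frac hg\sum_a\ln c_a-\ln\det(\eta I+S)
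\]
attains a maximum on $(0,1]^g$, since it tends to $-\infty$ when any $c_a$ tends to $0$. At a maximizer, differentiation in $c_a$ gives
\[
\tr\bigl(c_aQ_a(\eta I+S)^{-1}\bigr)\leq\frac hg,
\]
with equality if $c_a<1$. The left sides add up to $\tr(S(\eta I+S)^{-1})<h$, so some $c_a$ equals $1$. The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $c_aQ_a\preceq\frac hg(\eta I+S)$ for every $a$. Let $\eta\to0$ along a sequence for which the maximizers converge. The limit has largest entry $1$ and satisfies the claim.
\end{proof}

\begin{theorem}\label{theorem:oblivious}
Let $M$ be a perfect square, let $s_1,\dots,s_M$ be constraints on $\R^k$, and let $0<\theta<1$. Let $C\subseteq\R^k$ be a polytope, each point of which violates more than $\theta M$ of these constraints. Then the proportion of tuples $F\in\mathcal S(M,K)$ for which some point of $C$ satisfies all $s_i$ with $i\in F$ is at most
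\[
\frac{16(k+1)^3}{\theta K}.
\]
\end{theorem}
\begin{proof}
Assume that $C$ is nonempty. After at most $\theta M$ indices are removed, the remaining constraints still have no common solution in $C$. Repeated use of Lemma~\ref{lemma:certificate} therefore gives disjoint sets $I_1,\dots,I_g\subseteq[M]$, where $g\geq\theta M/(k+1)$, and multipliers $\lambda_i\geq0$ with $\sum_{i\in I_a}\lambda_is_i<0$ on $C$ for each $a$.

Regard $s_i$ as a vector in $\R^{k+1}$, so that $s_i(z)=\langle s_i,(z,1)\rangle$. Apply Lemma~\ref{lemma:scaling} to $Q_a=\sum_{i\in I_a}\lambda_i^2s_is_i^{\mathsf T}$. Put $u_i=\sqrt{c_a}\,\lambda_is_i$ for $i\in I_a$, and $u_i=0$ for all other $i$. Then $\sum_iu_i<0$ on $C$, and
\[
u_iu_i^{\mathsf T}\preceq L\Sigma,\qquad\text{where }\ \Sigma=\frac1M\sum_{j=1}^Mu_ju_j^{\mathsf T}\ \text{ and }\ L=\frac{(k+1)^2}\theta.
\]
All $u_i$ lie in the range of $\Sigma$. Working in this range, put $w_i=\Sigma^{-1/2}u_i$. We have
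\[
|w_i|^2\leq L,\qquad\overline{ww^{\mathsf T}}=I,\qquad\overline{|w|^2}\leq k+1,\qquad\overline{|w|^4}\leq(k+1)L.
\]
Call $F$ \emph{typical} if
\[
|w(F)-\overline w|\leq\frac1{2\sqrt L}\qquad\text{and}\qquad|(ww^{\mathsf T})(F)-I|\leq\frac12,
\]
where matrices carry the Frobenius norm. By~\eqref{equation:sampler} and Markov's inequality, each condition fails for a proportion at most $8(k+1)L/K$ of the tuples. It remains to show that no point of $C$ satisfies a typical tuple.

Suppose that $z\in C$ satisfies a typical $F$, and let $\xi=\Sigma^{1/2}(z,1)$. Then $\langle w_i,\xi\rangle=u_i(z)$. Thus $\langle w_i,\xi\rangle\geq0$ for $i\in F$, while $\langle\overline w,\xi\rangle<0$. In particular $\xi\neq0$, and we rescale it to unit length. Since $0\leq\langle w_i,\xi\rangle\leq\sqrt L$ for $i\in F$,
\[
\frac12\leq\frac1K\sum_{i\in F}\langle w_i,\xi\rangle^2\leq\sqrt L\,\langle w(F),\xi\rangle<\sqrt L\,\langle w(F)-\overline w,\xi\rangle\leq\frac12,
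\]
which is a contradiction.
\end{proof}

\section{Upper bounds for systems of small groups}\label{section:groups}

In this section and the next, fix $1\leq k<d$ and write a point of $\R^d$ as $(y,z)$ with $y\in\R^{d-k}$ and $z\in\R^k$. A constraint then has the form
\[
s_i(y,z)=r_i(y)+\langle b_i,z\rangle,
\]
where $r_i$ is affine. A \emph{group} is a set of constraints. It is \emph{feasible at $y$} if there is $z\in\R^k$ such that $(y,z)$ satisfies all of its members. Different groups may use different points $z$.

\begin{theorem}\label{theorem:groups}
Given $g$ groups of at most $h$ constraints each, let $P'\subseteq\R^{d-k}$ be the polyhedron of points at which every group is feasible. One can find the minimum of $P'$, or report that there is none, by solving $O(d(h+\log g))$ systems in $d-k$ variables. Each system has at most $g(dh)^{O(1)}$ constraints, and each requires at most $g(dh)^{O(h)}$ additional operations.
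\end{theorem}
\begin{proof}
For a group $G$, consider the cone $\{\mu\in\R^G_{\geq0}:\sum_{i\in G}\mu_ib_i=0\}$. An extreme ray is determined by its support, so there are at most $2^h$ extreme rays, and they can be listed by examining all supports. Choose a generator $\mu$ of each, and call $\sum_{i\in G}\mu_ir_i$ a \emph{derived constraint} of $G$. By Farkas' lemma, $G$ is feasible at $y$ exactly when $y$ satisfies its derived constraints. Discard the groups that have none. Thus $P'$ is defined by at most $g2^h$ derived constraints, where those of different groups are kept distinct.

Give every derived constraint weight $1$, and repeat the following round. In each group, represent the current weights by a list of length $2^{h+1}$. Apply Theorem~\ref{theorem:CM}(a) with $\delta=1/(8d)$ to the corresponding vectors $\mu\in\R^G$. Solve the system formed by the selected derived constraints of all groups. If it has no minimum, then neither does $P'$. If its minimum $y$ lies in $P'$, return $y$. Otherwise, double the weight of every derived constraint that $y$ violates. The size and cost of a round are as stated.

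Suppose that $t\geq1$ rounds end in doubling. A point $y$ violates the constraint derived from $\mu$ exactly when $\langle\mu,\xi\rangle<0$, where $\xi=(r_i(y))_{i\in G}$. The minimum $y$ found in a round violates no selected constraint. So in each group, the violated constraints have relative weight at most $2\delta=1/(4d)$. The total weight after $t$ rounds is therefore at most $g2^he^{t/(4d)}$.

On the other hand, Lemmas~\ref{lemma:hindsight} and~\ref{lemma:certificate} give at most $d-k+1\leq d$ derived constraints such that each of the $t$ minima violates at least one of them. One of these constraints has weight at least $2^{t/d}$. Hence $2^{t/d}\leq g2^he^{t/(4d)}$, which gives $t=O(d(h+\log g))$.
\end{proof}

\section{Upper bounds for general systems}\label{section:general}

We now solve an arbitrary system $s_1,\dots,s_m$ in $d$ variables, where $m\geq2$. We assume that the $k$ constraints $z_l\geq0$ have been included among the $s_i$. Let $P\subseteq\R^{d-k}$ be the polyhedron of points at which the whole system is feasible. The minimum of the system consists of the minimum $y$ of $P$, followed by the lexicographically smallest $z$ for which $(y,z)$ is feasible. Set
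\begin{equation}\label{equation:parameters}
\theta=\frac1{192k^2(k+1)},\qquad K=\frac{64k(k+1)^3}\theta=O(k^7),\qquad J=64(d+1).
\end{equation}
With these values, the proportion in Theorem~\ref{theorem:oblivious} is at most $1/(4k)$.

Given a list of $M$ constraints on $\R^k$, call a point \emph{light} if it violates at most $\theta M$ entries. We first show how to enclose the light points.

\begin{lemma}\label{lemma:enclose}
Suppose that the cube $X=[-\beta,\beta]^k$, where $\beta>0$, contains a light point. In $(2k)^{O(k^2)}M$ operations, one can find affinely independent points $z_0,\dots,z_r$, each violating at most $3\theta M$ entries, such that every light point of $X$ lies in the parallelepiped
\begin{equation}\label{equation:Pi}
\Pi=\Bigl\{z_0+\sum_{l=1}^rt_l(z_l-z_0):|t_l|\leq1\text{ for all }l\Bigr\}.
\end{equation}
\end{lemma}
\begin{proof}
Regard the constraints as vectors in $\R^{k+1}$, and compute a sublist $R$ by Theorem~\ref{theorem:CM}(a) with $\delta=\theta$. Consider the points of $X$ that are the unique solution of $k$ equations, chosen among the equations $s=0$ for $s\in R$ and the equations of the facets of $X$. Let $Z$ consist of those that violate a proportion at most $2\theta$ of $R$. Then $|Z|\leq(2k)^{O(k)}$, and every point of $Z$ violates at most $3\theta M$ entries of the original list.

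A light point of $X$ violates a proportion at most $2\theta$ of $R$. It lies in the polytope cut out of $X$ by the members of $R$ that it satisfies, and all vertices of this polytope belong to $Z$. So $\conv Z$ contains every light point of $X$.

Choose any $z_0\in Z$, and let $r$ be the dimension of the affine hull of $Z$. By exhaustive search, choose $z_1,\dots,z_r\in Z$ maximizing the Gram determinant of the vectors $z_l-z_0$. Cramer's rule gives $Z\subseteq\Pi$, and hence $\conv Z\subseteq\Pi$.
\end{proof}

Let $M$ be the least perfect square with $M\geq2m$. Put
\[
\mathcal F=\mathcal S(M,K),\qquad\mathcal B=\mathcal S(|\mathcal F|,J).
\]
We regard each member of $\mathcal B$ as a $J$-tuple of members of $\mathcal F$, and call it a \emph{bundle}. Note that $2m\leq|\mathcal B|\leq m(dK)^{O(1)}$. The algorithm keeps two weight vectors $p$ and $q$ on $[m]$, with all entries initially $1$. It repeats the following round.

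\begin{enumerate}
\item Represent $p$ by a list $i_1,\dots,i_M$. Represent $q$ by a list indexed by $\mathcal B$, and call the entry at a bundle the \emph{owner} of that bundle. For each bundle, with owner $j$, and for each tuple $F$ in it, form the group
\[
G(F,j)=\{s_{i_a}:a\in F\}\cup\{s_j\}.
\]
\item Apply Theorem~\ref{theorem:groups} to these $J|\mathcal B|$ groups. If there is no minimum, report that the system has none and stop. Otherwise let $y$ be the minimum.
\item Use Theorem~\ref{theorem:CM}(b) to test whether $y\in P$. If so, find the lexicographically smallest feasible $z$ by $k$ further linear programs in $k$ variables, return $(y,z)$, and stop.
\item For each group, find a \emph{witness} $z\in\R^k$ such that $(y,z)$ satisfies the group. Take a cube $X=[-\beta,\beta]^k$ containing all witnesses. Apply Lemma~\ref{lemma:enclose} to $X$ and the list $s_{i_1}(y,\cdot),\dots,s_{i_M}(y,\cdot)$, obtaining $z_0,\dots,z_r$ and $\Pi$.
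\item Double $p$ on $V$ and double $q$ on $W$, where
\[
V=\{i:s_i(y,z_l)<0\text{ for some }0\leq l\leq r\},\qquad W=\{j:s_j(y,z)<0\text{ for all }z\in\Pi\}.
\]
\end{enumerate}

The polyhedron minimized in step 2 contains $P$, so any answer given in step 2 or step 3 is correct. The set $W$ is easy to compute, because the maximum of $s_j(y,\cdot)$ on $\Pi$ is $s_j(y,z_0)+\sum_l|\langle b_j,z_l-z_0\rangle|$. The next lemma shows that step 4 is well defined and that the total weights grow slowly.

\begin{lemma}\label{lemma:light}
In every round that reaches step 4, the cube $X$ contains a light point. Before the doubling in step 5, the relative $p$-weight of $V$ is at most $1/(32k^2)$, and the relative $q$-weight of $W$ is at most $1/(4(d+1))$.
\end{lemma}
\begin{proof}
We use the following property of bundles. If at least half of the members of $\mathcal F$ are declared \emph{good}, then the proportion of bundles with no good member is at most $8/J<1$. This follows from~\eqref{equation:sampler}, applied to the indicator function of the good members, and Markov's inequality.

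Suppose that $X$ has no light point. By Theorem~\ref{theorem:oblivious}, at least half of the tuples $F$ select constraints with no common solution in $X$. Some bundle contains such a tuple. This is impossible, since the corresponding group has a witness in $X$.

At most $3(k+1)\theta M$ entries of the list $i_1,\dots,i_M$ lie in $V$. So the relative $p$-weight of $V$ is at most $6(k+1)\theta=1/(32k^2)$.

For the last claim, write $\Pi$ as an intersection of $2k$ closed halfspaces, of which $2(k-r)$ define its affine hull. For each of these halfspaces $H$, let $C_H$ be the convex hull of the witnesses outside $H$. The polytope $C_H$ lies in $X\setminus\Pi$, so it contains no light point. Call $F$ good if the constraints it selects have no common solution in any $C_H$. By Theorem~\ref{theorem:oblivious}, the proportion of tuples that are not good is at most $2k\cdot\frac1{4k}=\frac12$.

If a bundle owned by $j$ contains a good tuple $F$, then the witness of $G(F,j)$ lies in no $C_H$, and hence lies in $\Pi$. This witness satisfies $s_j(y,\cdot)$, so $j\notin W$. Therefore the members of $W$ own a proportion at most $8/J$ of the bundles. Their relative $q$-weight is at most $16/J=1/(4(d+1))$.
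\end{proof}

A certificate of infeasibility may involve $d+1$ constraints. Knowing only that $V$ meets the certificate would be of no use, since the total $p$-weight can grow at a rate much larger than $1/d$. The following lemma gives a rate of progress for $p$ that depends only on $k$, unless $q$ makes progress instead.

\begin{lemma}\label{lemma:progress}
Let $\lambda\in\R^m_{\geq0}$ have support $B$ and satisfy $\sum_i\lambda_ib_i=0$. There is a probability vector $\pi$ on $[m]$, depending only on $\lambda$ and the $b_i$, with the following property. Let $y$ be any point with $\sum_i\lambda_ir_i(y)<0$, and let $z_0,\dots,z_r\in\R^k$ with $r\leq k$. Define $\Pi$ by~\eqref{equation:Pi}, and define $V$ and $W$ as in step 5. Then
\[
\pi(V)>\frac1{8k^2}\qquad\text{or}\qquad W\cap B\neq\emptyset.
\]
\end{lemma}
\begin{proof}
For $u\in\R^k$, let $v(u)\in\R^m$ have entries $v_i(u)=\lambda_i\langle b_i,u\rangle$. These entries sum to zero. Define a seminorm by $\|u\|=\sum_i|v_i(u)|$. We choose $\pi$ so that
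\begin{equation}\label{equation:auerbach}
|v_i(u)|\leq k\pi_i\|u\|\qquad\text{for all $i$ and $u$}.
\end{equation}
Let $h\leq k$ be the dimension of the image of $v$. If $h=0$, any $\pi$ will do. Otherwise take an Auerbach basis of the image, that is, vectors $e^1,\dots,e^h$ in it of $\ell_1$-norm $1$ that span the largest possible volume. By Cramer's rule, the coefficients of $v(u)$ in this basis are at most $\|u\|$ in absolute value. Thus $\pi_i=\frac1h\sum_a|e^a_i|$ is a probability vector satisfying~\eqref{equation:auerbach}.

Suppose that $\pi(V)\leq1/(8k^2)$ and $W\cap B=\emptyset$. Write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$. Put
\[
\sigma_i=\lambda_is_i(y,z_0),\qquad N=\sum_i\sigma_i^-.
\]
Since $\sum_i\sigma_i=\sum_i\lambda_ir_i(y)<0$, we have $0\leq\sum_i\sigma_i^+<N$.

We first bound the size of $\Pi$. Let $u=z_l-z_0$. For $i\notin V$ we have $\sigma_i+v_i(u)=\lambda_is_i(y,z_l)\geq0$, so $v_i(u)^-\leq\sigma_i^+$. Using~\eqref{equation:auerbach} for $i\in V$, we get
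\[
\frac12\|u\|=\sum_iv_i(u)^-\leq N+k\pi(V)\|u\|\leq N+\frac14\|u\|.
\]
Hence $\|z_l-z_0\|\leq4N$ for each $l$, and $\|z-z_0\|\leq4kN$ for every $z\in\Pi$.

Now let $j$ be an index with $\sigma_j<0$. Then $j\in B\cap V$. As $j\notin W$, some $z\in\Pi$ has $\sigma_j+v_j(z-z_0)\geq0$. By~\eqref{equation:auerbach}, this gives $\sigma_j^-\leq4k^2\pi_jN$. Summing over these indices,
\[
N\leq4k^2\pi(V)N\leq\frac N2,
\]
which contradicts $N>0$.
\end{proof}

\begin{theorem}\label{theorem:rounds}
The algorithm solves the system within $O((k^2+d)\log m)$ rounds.
\end{theorem}
\begin{proof}
Suppose that $t\geq1$ rounds are completed without stopping, and let $Y$ be the convex hull of the points $y$ found in them. By Lemma~\ref{lemma:hindsight}, $Y$ is disjoint from $P$. So no point of $Y\times\R^k$ satisfies all the constraints. Lemma~\ref{lemma:certificate} gives $\lambda\geq0$, with support $B$ of size at most $d+1$, such that $\sum_i\lambda_is_i<0$ on $Y\times\R^k$. Since $z$ is unrestricted, $\sum_i\lambda_ib_i=0$. Thus Lemma~\ref{lemma:progress} applies to all $t$ rounds with the same $\pi$ and $B$. One of its two alternatives holds in at least $t/2$ rounds.

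If it is the first, then averaging with respect to $\pi$ shows that some entry of $p$ is doubled at least $t/(16k^2)$ times. Comparing this entry with the total weight, Lemma~\ref{lemma:light} gives
\[
2^{t/(16k^2)}\leq m\,e^{t/(32k^2)}.
\]
If it is the second, then some entry of $q$ is doubled at least $t/(2(d+1))$ times, and Lemma~\ref{lemma:light} gives
\[
2^{t/(2(d+1))}\leq m\,e^{t/(4(d+1))}.
\]
Since $\ln2>\frac12$, we obtain $t=O(k^2\log m)$ in the first case and $t=O(d\log m)$ in the second.
\end{proof}

\section{Iterating the elimination inequality}\label{section:iterating}

Fix the initial number of variables $D\geq2$, and use the same block size $k=\lfloor D^{1/8}\rfloor$ at every level of the recursion. By~\eqref{equation:parameters}, $K=O(D^{7/8})$. A system in $d\leq k$ variables is solved one coordinate at a time by Theorem~\ref{theorem:CM}(b). A system in $d>k$ variables is solved by the algorithm of Section~\ref{section:general}, where the systems in $d-k$ variables required by Theorem~\ref{theorem:groups} are solved recursively. Let $T(d,m)$ be the largest number of operations used on a system with $d\leq D$ variables and at most $m$ constraints.

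\begin{lemma}\label{lemma:recursion}
There is an absolute integer constant $C$ such that, for all $m\geq2$, we have $T(d,m)\leq D^{CK}m$ if $d\leq k$, and
\begin{equation}\label{equation:recursion}
T(d,m)\leq D^C(\log m)^2\bigl[T(d-k,D^Cm)+D^{CK}m\bigr]\qquad\text{if }k<d\leq D.
\end{equation}
\end{lemma}
\begin{proof}
The first bound follows from Theorem~\ref{theorem:CM}(b). For the second, adding the constraints $z_l\geq0$ leaves at most $m+k\leq Dm$ constraints. By Theorem~\ref{theorem:rounds}, there are at most $D^{O(1)}\log m$ rounds.

Each round forms at most $mD^{O(1)}$ groups, of size at most $K+1=O(D)$. By Theorem~\ref{theorem:groups}, step 2 makes at most $D^{O(1)}\log m$ recursive calls. Each call has at most $mD^{O(1)}$ constraints and needs at most $mD^{O(K)}$ additional operations. The other steps of a round, and the construction of $\mathcal F$ and $\mathcal B$, take at most $mD^{O(1)}(2k)^{O(k^2)}\leq mD^{O(K)}$ operations.
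\end{proof}

Inequality~\eqref{equation:recursion} lowers the dimension by $k$, while the number of calls and the growth of the system are bounded by polynomials whose degrees do not depend on $k$. Iterating it gives our main result.

\begin{theorem}\label{theorem:main}
There is a deterministic algorithm which, given a linear program with real coefficients, $d\geq2$ variables, and $n\geq d$ constraints, finds an optimal solution or reports that the program is infeasible or unbounded, using at most
\[
n\,(d\log n)^{O(d^{7/8})}
\]
arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
We first bound $T(D,m)$ for $m\geq2$. The recursion has depth at most $\ell=\lceil D/k\rceil\leq D$. At depth $j$, a system has at most $m_j=D^{Cj}m$ constraints, and
\[
\log m_j\leq\log m+CD\log D\leq D^{O(1)}\log m.
\]
So at every depth, the factor in front of the bracket in~\eqref{equation:recursion} is at most some $a=(D\log m)^{O(1)}$. By Lemma~\ref{lemma:recursion},
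\[
T(D,m)\leq\sum_{j=0}^{\ell}a^{j+1}D^{CK}m_j\leq(\ell+1)\,a^{\ell+1}D^{C(K+\ell)}\,m.
\]
Both $K$ and $\ell$ are $O(D^{7/8})$, so $T(D,m)\leq m(D\log m)^{O(D^{7/8})}$. Now apply Lemma~\ref{lemma:reduction}, with $D\leq2d+1$ and $m\leq n+2$.
\end{proof}

\section{Tail-polynomial bounds for linear programming}\label{section:tail}

We now separate the dependence on $d$ from the dependence on $n$.

\begin{theorem}\label{theorem:separated}
There is an absolute constant $c$ such that, for $0<\varepsilon\leq1$ and $n\geq d\geq2$, the algorithm of Theorem~\ref{theorem:main} uses at most
\[
(d/\varepsilon)^{cd^{7/8}}\,n^{1+\varepsilon}
\]
operations.
\end{theorem}
\begin{proof}
Write the bound of Theorem~\ref{theorem:main} as $n(d\log n)^b$, where $1\leq b=O(d^{7/8})$. The inequality $\log u\leq u$ with $u=n^{\varepsilon/b}$ gives $\log n\leq(b/\varepsilon)n^{\varepsilon/b}$. Hence $(d\log n)^b\leq(db/\varepsilon)^bn^\varepsilon$, and $db/\varepsilon\leq(d/\varepsilon)^{O(1)}$.
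\end{proof}

This yields a tail-almost-linear bound with a subexponential threshold.

\begin{corollary}\label{corollary:tail}
Let $0<\varepsilon\leq1$ and $n\geq d\geq2$. If $n\geq(d/\varepsilon)^{4cd^{7/8}/\varepsilon}$, then every linear program with $d$ variables and $n$ constraints is solved deterministically in at most $n^{1+\varepsilon}$ operations.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{theorem:separated} with $\varepsilon/2$ in place of $\varepsilon$, and note that
\[
(2d/\varepsilon)^{cd^{7/8}}\leq(d/\varepsilon)^{2cd^{7/8}}\leq n^{\varepsilon/2}.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{section:remarks}

Corollary~\ref{corollary:tail} does not settle Smale's problem, which asks for a polynomial bound for all $n$ and $d$. It gives such a bound only above a threshold of the form $2^{O(d^{7/8}\log d)}$. At the other extreme, when $d$ is fixed and $n$ tends to infinity, our bound contains powers of $\log n$, so the linear bound in~\cite{Chan} is eventually smaller. It would be interesting to remove these logarithms while keeping the dependence on $d$ subexponential.

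We have not optimized the exponent $7/8$. It comes from balancing the depth $d/k$ of the recursion against the group size $K=O(k^7)$. If the results of Section~\ref{section:general} held for groups of size $O(k^\alpha)$ with $2\leq\alpha<7$, the exponent would become $\alpha/(\alpha+1)$. We do not know whether a deterministic algorithm can reach the exponent $1/2$ of the randomized algorithms in~\cite{Kalai,MSW}.

Those randomized algorithms also apply to abstract optimization problems. Our proof uses linear structure in the elimination step, in Theorem~\ref{theorem:oblivious}, and in Lemma~\ref{lemma:progress}, so it says nothing about the abstract setting. It also leaves open the question recalled in~\cite{GallagherKim} of whether the simplex method has a polynomial pivot rule.

\end{document}
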